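# Any $n$ Parameters of a Smoothed Deep Net can Memorize $n$ Samples Efficiently

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ge, Wang and Zhao (2019) showed that certain networks with polynomial activations can be trained to memorize $n$ slightly perturbed inputs using $O(n)$ parameters, and asked for the same with standard activations. We show that $n$ trainable parameters suffice, and that it does not matter which ones are trained. Take a fully connected network of constant depth and polynomially related widths, with tanh, sigmoid, softplus, SiLU or GELU activations. Start from arbitrary bounded weights and inputs, and perturb both by inverse polynomial noise. Unless a neuron is saturated, gradient descent on any $n$ of the parameters, in the lazy regime, fits any $n$ labels in polynomial time. With $n-1$ parameters this is impossible. The main step is a smoothed analysis of deep networks: every singular value of the Jacobian, taken over all layers together, is at least inverse polynomial.

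## 1 Introduction

Neural networks trained by gradient descent can fit even random labels (Zhang et al., 2017). Fitting $n$ arbitrary real labels takes at least $n$ trainable parameters, but most convergence proofs use far more. Ge, Wang and Zhao (2019) asked whether a constant multiple of $n$ is enough for efficient training. This would mean about $n/d$ neurons in a two-layer network on $\mathbb R^d$, or about $\sqrt n$ neurons per layer in a deeper one. They gave a positive answer for adversarial inputs with a small random perturbation. Their network has three layers and polynomial activations, and only its middle layer is trained. Standard activations were left open.

Later work handled standard activations for random, well spread inputs and random weights, with $n\,\mathrm{polylog}(n)$ parameters in one particular layer (Montanari and Zhong, 2022; Bombari et al., 2022). These proofs rely on concentration, which needs the number of parameters to exceed $n$ by a margin. They do not apply to clustered inputs or to a network that has already been trained.

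This leaves a basic question. Is every parameter of a deep network worth one label, to an efficient algorithm, at essentially every weight vector and on essentially every data set? We prove that it is.

### 1.1 Our Results

We work in the smoothed analysis framework (Spielman and Teng, 2004). An adversary chooses the inputs and the weights, and both receive Gaussian noise of inverse polynomial size. Write $\theta_0$ for the resulting weights. As usual in the lazy regime (Chizat et al., 2019), we train the centered model $\alpha(f(x;\theta)-f(x;\theta_0))$, with a polynomially large output scale $\alpha$. We assume that the pre-activations on the data are $O(\sqrt{\log d})$, which holds with high probability at the usual Gaussian initialization. The activation may be tanh, sigmoid, softplus, SiLU or GELU.

The simplest case is a two-layer network.

**Theorem 1 (Informal).** *For any $n\le \mathrm{poly}(d)$, gradient descent on a two-layer network with $\lceil n/(d+2)\rceil$ neurons fits arbitrary labels on $n$ smoothed inputs in polynomial time.*

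The general result places almost no restriction on the architecture, and none on which parameters are trained.

**Theorem 2 (Informal).** *Consider a smoothed fully connected network of constant depth whose widths are polynomially related to $d$. Choose any $n$-dimensional subspace of its parameter space, without looking at the noise in the inputs. With high probability, gradient descent inside this subspace fits arbitrary labels on $n$ smoothed inputs to error $\varepsilon$, in a polynomial times $\log(1/\varepsilon)$ steps.*

For example, one may train all layers of a network with exactly $n$ parameters. One may also train $n$ biases of a larger network, or a random subspace as in Li et al. (2018). The count is exactly optimal, because the image of a smooth map from $\mathbb R^{n-1}$ to $\mathbb R^n$ has measure zero. The formal statement is Theorem 5. Duplicating the last hidden layer removes the centering. This gives ordinary networks with $O(n)$ parameters, all of them trained (Corollary 6).

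These results follow from a structural fact. Any unit change in the parameters of a smoothed deep network produces an inverse polynomial first-order change in some derivative of bounded order, at a single given input (Theorem 3). It follows that the Jacobian has no super-polynomially small singular value, even when it is square (Theorem 4).

The results have three limitations. The exponents are large and depend on the depth. The analysis is local, whereas Ge et al. control the entire landscape of their model. Finally, Theorem 4 is false for ReLU: on a tight enough cluster of inputs all activation patterns agree, so the Jacobian has rank at most $d+1$.

### 1.2 Related Works

**Neural Tangent Kernel.** Daniely (2020) studied memorization of random points with $\tilde O(n)$ parameters. Montanari and Zhong (2022) bounded the smallest eigenvalue of the two-layer tangent kernel for uniform inputs on the sphere, with $n\,\mathrm{polylog}(n)$ parameters. Bombari et al. (2022) treated deep networks with smooth activations, Gaussian weights and concentrated i.i.d. inputs. They need $\omega(n\log^8 n)$ weights between the last two hidden layers. Under their assumptions, the last two papers give much better eigenvalue bounds than ours. The passage from such a bound to convergence is standard (Oymak and Soltanolkotabi, 2019; Chizat et al., 2019), and so is the duplication of the last hidden layer.

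**Representation Power.** Memorizing networks with $O(n)$ parameters were constructed by Baum (1988), Yun et al. (2019) and Bubeck et al. (2020). For two-layer networks with $k$ neurons, Madden and Thrampoulidis (2023) showed that the first-layer Jacobian has generic rank $\min(kd,n)$, and that an interpolating network exists when $kd\ge 2n$. Generic rank gives no bound on the running time.

**Landscape and Identifiability.** The landscape argument of Ge et al. does not extend to standard activations, which can have spurious local minima at any width (Ding et al., 2019). Fefferman (1994) and Vlačić and Bölcskei (2021) proved that suitably nondegenerate deep tanh networks are determined, up to symmetries, by the function they compute. Their proofs use complex singularities and are qualitative. Theorem 3 is a local version with polynomial bounds. We know of no earlier bound of this kind for smoothed networks of arbitrary depth.

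**Smoothed Analysis.** Robust independence of tensor powers of perturbed vectors was developed by Bhaskara et al. (2014, 2019, 2024). It is the natural tool for one hidden layer. We take the combination of leave-one-out distance and polynomial anti-concentration from this literature and from Ge et al. To handle depth, we add simultaneous Padé approximation, the device that Hermite (1873) used to prove that $e$ is transcendental. The dimension count that accompanies it resembles the method of shifted partial derivatives (Kayal, 2012).

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_{\rm op}$ for the operator norm, and $\sigma_i(M)$ for the $i$-th largest singular value. For a smooth function $g$, let
$$\|g\|_{x,D}=\max_{0\le i\le D}\|\nabla^i g(x)\|.$$

The activation $\sigma$, the depth $L$ and an integer $p\ge1$ are fixed throughout. Constants depend only on these and on previously chosen constants, and $C$ may change from line to line. The input dimension $d$ is assumed to exceed a sufficiently large constant.

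### 2.2 Network Architectures

The widths are $k_0=d,\ k_1,\dots,k_L$ and $k_{L+1}=1$. We assume $k_l\le d^p$ for all $l$, and $k_l\ge d^{1/p}$ for $l\le L-1$. The last hidden layer may be arbitrarily narrow. The network computes
$$h^0=x,\qquad z^l=W^lh^{l-1}+b^l,\qquad h^l=\sigma(z^l),\qquad f(x;\theta)=z^{L+1},$$
where $\theta\in\mathbb R^P$ collects all weights and biases.

For a direction $\Delta\in\mathbb R^P$, a dot denotes the derivative along $\Delta$ at the initial weights $\theta_0$. For example, $\dot f(x)=\langle\nabla_\theta f(x;\theta_0),\Delta\rangle$. The blocks of $\Delta$ are $\dot W^l$ and $\dot b^l$. We write $\Delta^{\le l}$ for the blocks of the first $l$ layers.

To state the condition on the activation, let $a_i(z)=\sigma^{(i)}(z)/i!$. Let $H_{\gamma,s}(z)$ be the $2\gamma\times s$ matrix whose rows are
$$\big(a_{j+1}(z),\dots,a_{j+s}(z)\big)\quad\text{and}\quad\big(a'_{j+1}(z),\dots,a'_{j+s}(z)\big),\qquad j=1,\dots,\gamma .$$

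**Definition 1.** A smooth activation $\sigma$ is *admissible* if each of its derivatives of positive order is bounded, and for every $\gamma\ge1$ there are $s$ and $C$ such that
$$\sigma_{2\gamma}(H_{\gamma,s}(z))\ge e^{-C(1+z^2)}\quad\text{for all }z\in\mathbb R.$$

This is a quantitative way of saying that $1,\sigma,\sigma'$ satisfy no linear relation with polynomial coefficients.

**Lemma 1.** *The activations tanh, sigmoid, softplus, SiLU and GELU are admissible.*

### 2.3 The smoothed model

One number $K\ge\max(d,n)$ bounds all the scales in the problem. The adversary chooses $\theta^*$ and $x_1,\dots,x_n$ with $\|\theta^*\|_\infty\le K$ and $\|x_j\|\le K$. For $\rho,v\in[1/K,1]$, we draw independently
$$\theta_0\sim N(\theta^*,\rho^2I),\qquad \bar x_j\sim N(x_j,vI).$$

We call the network *saturated* if some hidden pre-activation at some $\bar x_j$ exceeds $\sqrt{\log K}$ in absolute value. Pre-activations bounded by $Z$ are therefore covered by taking $K\ge e^{Z^2}$. The usual Gaussian initialization fits this model with $K=\mathrm{poly}(d/v)$, as shown in Appendix A.

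**Lemma 2.** *There is a constant $C_0\ge1$ with the following property. On the region $\|x\|\le3K$, $\|\theta\|_\infty\le3K$, every coordinate $\varphi$ of every $z^l$ and $h^l$ satisfies $|\varphi|=O(K^{C_0})$ and $\|\nabla^i_{(x,\theta)}\varphi\|=O_i(K^{C_0i})$ for all $i\ge1$.*

Put $r=K^{-2C_0}$. Let $\mathcal N_i(x)$ be the event that $\|\theta_0\|_\infty\le2K$ and all hidden pre-activations at $x$ have absolute value at most $\sqrt{\log K}+i$. For $x,x'$ of norm at most $3K$, Lemma 2 gives
$$\|x-x'\|\le r\ \text{ and }\ \mathcal N_i(x)\quad\Longrightarrow\quad\mathcal N_{i+1}(x').\tag{1}$$

### 2.4 Gradient descent on a subspace

The trainable directions are the orthonormal columns of a matrix $U\in\mathbb R^{P\times m}$. This matrix may depend on $\theta_0$ and on the $x_j$, but not on the input noise. For $\omega\in\mathbb R^m$, define
$$F(\omega)=\big(f(\bar x_j;\theta_0+U\omega)-f(\bar x_j;\theta_0)\big)_{j\le n},\qquad J=\nabla F(0)\in\mathbb R^{n\times m}.$$
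Given labels $y\in\mathbb R^n$ and a scale $\alpha>0$, we run gradient descent on $\frac12\|\alpha F(\omega)-y\|^2$ from $\omega_0=0$. We use the following standard guarantee.

**Lemma 3.** *Let $0<\lambda\le1\le\beta$ and $\sigma_{\min(n,m)}(J)\ge\lambda$. Suppose that on the unit ball, $\nabla F$ is bounded by $\beta$ and $\beta$-Lipschitz in operator norm. Use step size $(\alpha\beta)^{-2}$, and put $\chi=1-\lambda^2/(8\beta^2)$.*

*(a) If $m\ge n$ and $\|y\|/\alpha\le\lambda^3/(16\beta^2)$, then $\|\alpha F(\omega_t)-y\|\le\chi^t\|y\|$.*

*(b) If $m\le n$ and $y=\alpha F(\omega^*)$ with $\|\omega^*\|\le\lambda^2/(4\beta^2)$, then $\|\omega_t-\omega^*\|\le\chi^t\|\omega^*\|$.*

## 3 Warm-up: Two-layer Net with $n$ Trainable Parameters

This section introduces the two main tools and explains how they give Theorem 1. Their proofs are in Appendix B. Formally, Theorem 1 is the case $L=1$ of Theorem 5.

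### 3.1 Using the noise in the inputs

By Lemma 3, we need each row of $J$ to be far from the span of the others. If $m\ge n$, some unit trainable direction $\Delta$ makes $\dot f$ vanish at all inputs other than $\bar x_j$. The distance for row $j$ is then at least $|\dot f(\bar x_j)|$.

This direction does not depend on the noise in $\bar x_j$. By the next lemma, it suffices that $\dot f$ has a noticeable derivative of bounded order at a nearby point. Only one direction is needed, which is why the argument works when $m=n$.

**Lemma 4.** *Fix constants $D,A,B\ge1$. For every sufficiently large constant $c$, there is a constant $C$ such that the following holds with $\tau=K^{-c}$. Let $g$ be smooth on the unit ball around $x\in\mathbb R^{d'}$, where $d'\le K$. Suppose that $\|g\|_{x,D}\ge K^{-A}$, and that $\|\nabla^{D+1}g\|\le K^A$ on this ball. Then for $\xi\sim N(0,I)$, with probability at least $1-K^{-B}$,*
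$$\|\xi\|\le K\quad\text{and}\quad|g(x+\tau\xi)|\ge K^{-C}.$$

### 3.2 Using the noise in the weights

It remains to show that different neurons cannot cancel each other in $\dot f$. Singling out a hidden neuron $\mu$, we can write
$$\dot f=c\,\sigma(z_\mu)+Q\,\sigma'(z_\mu)+R.\tag{2}$$
Here $c=\dot W^2_{1\mu}$, $Q=W^2_{1\mu}\dot z_\mu$, and $R$ collects the other neurons and the output bias. The functions $Q$ and $R$ lie in a space of polynomial dimension that does not depend on the incoming weights of $\mu$. The next lemma uses nothing else about them.

**Lemma 5 (Isolating a neuron).** *Let $\sigma$ be admissible and let $\gamma\ge1$ be an integer. There are constants $N,C$ such that the following holds for all sufficiently large $q$.*

*Let $\mathcal U$ be a linear space of smooth functions near $0\in\mathbb R^q$, with $1\in\mathcal U$ and $\dim\mathcal U\le q^{\gamma-1}$. Let $t_0,\dots,t_q$ be smooth functions that vanish at $0$, with $\nabla t_0(0)=0$ and $\nabla t_i(0)=e_i$ for $i\ge1$. Let $u\sim N(u_0,I_q)$ for any $u_0$, and put $t=t_0+\sum_{i=1}^q u_it_i$.*

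*For each $\varepsilon>0$, with probability at least $1-C\varepsilon^{1/N}$, every function*
$$g=c\,\sigma(z+t)+Q\,\sigma'(z+t)+R,\qquad z,c\in\mathbb R,\quad Q,R\in\mathcal U,$$
*satisfies*
$$|c|+|Q(0)|\le\varepsilon^{-1}e^{C(1+z^2)}\,(1+\|t\|_{0,N})^N\,\|g\|_{0,N}.$$

The idea is to multiply $g$ by a polynomial in $t$ of degree at most $s$. We choose it so that the products with $\sigma$ and $\sigma'$ have no Taylor coefficients strictly between degrees $s$ and $N=s+\gamma$. The terms below this gap lie in a fixed space of dimension about $q^s\dim\mathcal U$. The first term above the gap contributes a multiple of $u^{\otimes N}$ to the $N$-th derivative. Symmetric tensors of order $N$ form a space of much larger dimension, of order $q^{s+\gamma}$, so this random tensor cannot be cancelled.

In a two-layer network, $Q$ is affine. Applying Lemma 5 to (2) at $d+1$ nearby inputs therefore bounds all the coordinates of $\Delta$ that belong to neuron $\mu$, in terms of derivatives of $\dot f$. Doing this for every neuron supplies the hypothesis of Lemma 4.

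## 4 Deep Net with Any $n$ Trainable Parameters

Throughout this section $\sigma$ is admissible. The proofs are in Appendix C.

In a deep network, the function $Q$ in (2) carries the change in all lower layers. It is no longer a polynomial. It also ranges over a space whose dimension can far exceed the number of random weights entering $\mu$, which obstructs a covering argument. Lemma 5 is unaffected by either difficulty. To apply it, we only need each layer to respond to many input directions. Put $q=\lfloor d^{1/p}\rfloor$.

**Lemma 6.** *For every constant $B$ there is a constant $C$ with the following property. Fix $x$ with $\|x\|\le3K$, and fix $0\le l\le L-1$. Outside an event of probability $K^{-B}$, the event $\mathcal N_2(x)$ implies $\sigma_q(\nabla_xh^l(x))\ge K^{-C}$.*

Lemmas 5 and 6 let us pass from one layer to the layer below.

**Lemma 7.** *There is a constant $N$, and for every constant $B$ a constant $C$, with the following property. Fix $x$ with $\|x\|\le3K$, and a neuron $\mu$ in a hidden layer $l$. Outside an event of probability $K^{-B}$, the event $\mathcal N_2(x)$ implies that for all $\Delta$ and all neurons $\nu$ in layer $l+1$,*
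$$|\dot W^{l+1}_{\nu\mu}|+|W^{l+1}_{\nu\mu}\,\dot z^l_\mu(x)|\le K^C\|\dot z^{l+1}_\nu\|_{x,N}.$$

Lemma 7 uses derivatives at one layer to control values at the layer below. Finite differences turn these values back into derivatives, so the step can be repeated.

**Theorem 3 (Every parameter direction is visible at one input).** *For every constant $B$ there are constants $C,D$ with the following property. Fix $x$ with $\|x\|\le2K$. Outside an event of probability $K^{-B}$ over $\theta_0$, the event $\mathcal N_1(x)$ implies*
$$\|\dot f\|_{x,D}\ge K^{-C}\|\Delta\|\qquad\text{for all }\Delta\in\mathbb R^P.$$

The argument of Section 3.1 now bounds the singular values.

**Theorem 4 (Smoothed condition number).** *There is a constant $C=C(\sigma,L,p)$ such that, with probability at least $1-1/K$, either the network is saturated or*
$$\sigma_{\min(n,m)}(J)\ge K^{-C}.$$

**Theorem 5 (Main theorem for deep nets).** *There are constants $C_1,C$, depending only on $\sigma,L,p$, such that the following holds with probability at least $1-1/K$. Either the network is saturated, or gradient descent with step size $(\alpha K^{C_1})^{-2}$ satisfies both statements below.*

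*(a) If $m\ge n$, then for every $y\in\mathbb R^n$ and every positive $\alpha\ge K^C\|y\|$,*
$$\|\alpha F(\omega_t)-y\|\le(1-K^{-C})^t\|y\|.$$

*(b) If $m\le n$ and $y=\alpha F(\omega^*)$ with $\|\omega^*\|\le K^{-C}$, then*
$$\|\omega_t-\omega^*\|\le(1-K^{-C})^t\|\omega^*\|.$$

Part (a) is Theorem 2. Part (b) with $U=I$ says that exactly $P$ samples suffice to recover all the weights of any sufficiently close teacher network.

Finally, we remove the centering. Define the *doubled network* by adding a copy of each neuron in the last hidden layer, with its outgoing weight negated, and setting the output bias to zero.

**Corollary 6.** *Suppose $k_L(k_{L-1}+1)\ge n$. Train all parameters of the doubled network, with its output multiplied by $\alpha$ and with no centering. Then the guarantee of Theorem 5(a) holds.*

In particular, for $n\le d^p$, an ordinary two-layer network needs only $2\lceil n/(d+1)\rceil$ neurons. For $d^2\le n\le d^p$, an ordinary three-layer network needs only hidden widths $\lceil\sqrt n\rceil$ and $2\lceil\sqrt n\rceil$. These are the two sizes that Ge et al. asked for.

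## 5 Conclusion

For smoothed deep networks with the usual smooth activations, the number of labels that gradient descent can memorize in polynomial time equals the number of trainable parameters. Several questions remain. We do not know the right dependence of the exponent on the depth, or whether the factor of two in Corollary 6 can be removed. It would also be interesting to extend Theorem 3 to architectures with shared weights, such as convolution and attention.

## References

- E. Baum. On the capabilities of multilayer perceptrons. *Journal of Complexity*, 1988.
- A. Bhaskara, M. Charikar, A. Moitra, A. Vijayaraghavan. Smoothed analysis of tensor decompositions. *STOC*, 2014.
- A. Bhaskara, A. Chen, A. Perreault, A. Vijayaraghavan. Smoothed analysis in unsupervised learning via decoupling. *FOCS*, 2019.
- A. Bhaskara et al. New tools for smoothed analysis: least singular value bounds for random matrices with dependent entries. arXiv:2405.01517, 2024.
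- S. Bombari, M. H. Amani, M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. *NeurIPS*, 2022.
- S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. *NeurIPS*, 2020.
- A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 2001.
- L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.
- A. Daniely. Neural networks learning and memorization with (almost) no over-parameterization. *NeurIPS*, 2020.
- T. Ding, D. Li, R. Sun. Sub-optimal local minima exist for neural networks with almost all non-linear activations. arXiv:1911.01413, 2019.
- C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 1994.
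- R. Ge, R. Wang, H. Zhao. Mildly overparametrized neural nets can memorize training data efficiently. arXiv:1909.11837, 2019.
- C. Hermite. Sur la fonction exponentielle. *Comptes Rendus de l'Académie des Sciences*, 1873.
- N. Kayal. An exponential lower bound for the sum of powers of bounded degree polynomials. *ECCC*, 2012.
- C. Li, H. Farkhoor, R. Liu, J. Yosinski. Measuring the intrinsic dimension of objective landscapes. *ICLR*, 2018.
- L. Madden, C. Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. arXiv:2308.02001, 2023.
- A. Montanari, Y. Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. *Annals of Statistics*, 2022.
- S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? *ICML*, 2019.
- D. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 2004.
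- V. Vlačić, H. Bölcskei. Affine symmetries and neural network identifiability. *Advances in Mathematics*, 2021.
- C. Yun, S. Sra, A. Jadbabaie. Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. *NeurIPS*, 2019.
- C. Zhang, S. Bengio, M. Hardt, B. Recht, O. Vinyals. Understanding deep learning requires rethinking generalization. *ICLR*, 2017.

## A Omitted Proofs for Section 2

**Proof of Lemma 1.** All five activations are real analytic, and their derivatives of positive order are bounded.

*Step 1: the functions $1,\sigma,\sigma'$ are linearly independent over the polynomials.* The sigmoid $S(z)=1/(1+e^{-z})$ is transcendental over the field $\mathbb R(z)$, because $e^z$ is.

For the sigmoid and for SiLU, $\sigma=zS$, the three functions are polynomials in $S$ of degrees $0,1,2$. They are therefore independent. The same argument applies to $\tanh z=2S(2z)-1$.

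For softplus, $\sigma'=S$. A relation that involves $\sigma$ would extend $\sigma$ meromorphically to $\mathbb C$. This is impossible because $S$ has simple poles. There is also no relation between $1$ and $S$.

For GELU, $\sigma=z\Phi$, where $\Phi$ is the Gaussian distribution function. Suppose $p_0+p_1z\Phi+p_2(\Phi+z\Phi')=0$ with polynomials $p_i$. Letting $z\to-\infty$ gives $p_0=0$. Letting $z\to+\infty$ gives $zp_1+p_2=0$. Then $p_2z\Phi'=0$, so $p_2=p_1=0$.

*Step 2: for each $z$, the matrix $H_{\gamma,s}(z)$ has rank $2\gamma$ once $s$ is large.* Its left kernel decreases with $s$. If the claim fails, some nonzero vector $(c_j,\tilde c_j)_{j\le\gamma}$ satisfies
$$\sum_{j=1}^\gamma\big(c_ja_{i+j}(z)+\tilde c_ja'_{i+j}(z)\big)=0\quad\text{for all }i\ge1.$$
The left side is the coefficient of $T^{\gamma+i}$ in
$$\Big(\sum_jc_jT^{\gamma-j}\Big)\sigma(z+T)+\Big(\sum_j\tilde c_jT^{\gamma-j}\Big)\sigma'(z+T).$$
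By analyticity this function is a polynomial, which contradicts Step 1.

*Step 3: a uniform bound.* Choose $s_0$ that works at $z=0$, and put $H=H_{\gamma,s_0}$. Then $\det HH^\top$ is not identically zero. The entries of $H$ involve only derivatives of $\sigma$ of order at least two.

For GELU, this determinant is therefore a nonzero polynomial times $e^{-2\gamma z^2}$. For the other activations, it is a nonzero polynomial in $z$ and $e^z$, divided by a power of $1+e^z$ or $1+e^{2z}$. The dominant terms at $\pm\infty$ show that in every case it is at least $e^{-C(1+z^2)}$ outside a compact interval. Since the entries of $H$ are bounded, $\sigma_{2\gamma}(H)$ satisfies a bound of the same form there.

Finally, $\sigma_{2\gamma}(H_{\gamma,s}(z))$ is continuous in $z$ and nondecreasing in $s$. By Step 2 and compactness, a single $s\ge s_0$ bounds it away from zero on the remaining interval. ∎

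**Proof of Lemma 2.** For $M\ge1$, call a function $M$-bounded if it is $O(M)$ and its partial derivatives of each order $i\ge1$ are $O_i(M^i)$. The coordinates of $x$ and $\theta$ are $3K$-bounded. Three rules apply:

- A product of an $M$-bounded and an $M'$-bounded function is $MM'$-bounded.
- A sum of $k$ functions that are $M$-bounded is $kM$-bounded.
- If $\varphi$ is $M$-bounded, so is $\sigma(\varphi)$. This follows from the chain rule, the bounded derivatives of $\sigma$, and $|\sigma(z)|=O(1+|z|)$.

After $L+1$ layers, every coordinate is $K^C$-bounded, with $C$ depending only on $L$ and $p$. Passing from entries to tensor norms costs a factor $(d+P)^{i/2}$, and $P=O(d^{2p})$. ∎

**Proof of Lemma 3.** Write $J_t=\nabla F(\omega_t)$ and $\delta_t=F(\omega_t)-y/\alpha$. The update is $\omega_{t+1}=\omega_t-\beta^{-2}J_t^\top\delta_t$. On the ball of radius $\lambda/(2\beta)$ we have $\sigma_{\min(n,m)}(\nabla F)\ge\lambda/2$.

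(a) Suppose the claim holds up to time $t$. Step $i$ has length at most $\|\delta_i\|/\beta$. So the path through $\omega_{t+1}$ has length at most $8\beta\|\delta_0\|/\lambda^2\le\lambda/(2\beta)$. Taylor's theorem gives
$$\|\delta_{t+1}\|\le\|(I-\beta^{-2}J_tJ_t^\top)\delta_t\|+\frac{\|\delta_t\|^2}{2\beta}\le\Big(1-\frac{\lambda^2}{4\beta^2}+\frac{\|\delta_t\|}{2\beta}\Big)\|\delta_t\|\le\chi\|\delta_t\|.$$

(b) Put $e_t=\omega_t-\omega^*$. By induction, $\|\omega_t\|\le2\|\omega^*\|\le\lambda/(2\beta)$. Since $\|\delta_t-J_te_t\|\le\beta\|e_t\|^2/2$,
$$\|e_{t+1}\|\le\|(I-\beta^{-2}J_t^\top J_t)e_t\|+\tfrac12\|e_t\|^2\le\chi\|e_t\|.\qquad∎$$

**Gaussian initialization.** Let $\|x_j\|\le1$, $v\le1/d$ and $n\le\mathrm{poly}(d)$. Draw the entries of $W^1$ and of all biases from $N(0,1)$. For $l\ge2$, draw the entries of $W^l$ from $N(0,1/k_{l-1})$.

This weight vector is the sum of $N(0,K^{-2}I)$ and an independent Gaussian vector $\theta^*$. We have $\|\theta^*\|_\infty\le K$ except with exponentially small probability. Conditioning on $\theta^*$ thus gives the model of Section 2.3.

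With high probability $\|\bar x_j\|\le3$ for all $j$. Given the layers below, the pre-activations of a layer at $\bar x_j$ are i.i.d. centered Gaussians. If their variance is $O(1)$ in layer $l\le L-1$, then $\|h^l\|^2/k_l=O(1)$ except with probability $e^{-k_l}$. The variance in the next layer is then also $O(1)$. By a union bound, all hidden pre-activations are $O(\sqrt{\log d})$ with probability $1-O(1/d)$. So the network is not saturated when $K$ is a large enough power of $d/v$.

## B Omitted Proofs for Section 3

We use the following anti-concentration inequality.

**Proposition 1 (Carbery and Wright, 2001).** *Let $\psi$ be a nonzero real polynomial of degree at most $D$, and let $\xi$ be a standard Gaussian vector of any dimension. Then for all $\varepsilon>0$,*
$$\Pr\big[|\psi(\xi)|\le\varepsilon\,(\mathbb E\,\psi(\xi)^2)^{1/2}\big]\le O(D)\,\varepsilon^{1/D}.$$

**Proof of Lemma 4.** Let $\psi(\xi)$ be the Taylor polynomial of degree $D$ of $g(x+\tau\xi)$. Then $\|\psi\|_{0,D}\ge\tau^DK^{-A}$.

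Expand $\psi$ in orthonormal Hermite polynomials. There are at most $(K+1)^D$ of them, and each has partial derivatives $O_D(1)$ at the origin. By Cauchy–Schwarz,
$$\|\psi\|_{0,D}\le K^{D+1}(\mathbb E\,\psi^2)^{1/2}.$$
Apply Proposition 1 with $\varepsilon=K^{-D(B+1)}$, together with the Gaussian tail bound for $\|\xi\|$. With probability at least $1-K^{-B}$, we have $\|\xi\|\le K$ and
$$|\psi(\xi)|\ge\tau^DK^{-A'},\qquad A'=A+D+1+D(B+1).$$
The Taylor remainder is at most $K^A(\tau K)^{D+1}$. For $c\ge A+A'+D+2$, this is at most half of the lower bound. Hence $|g(x+\tau\xi)|\ge\frac12\tau^DK^{-A'}$. ∎

**Proof of Lemma 5.** Take $s$ from Definition 1 and put $N=s+\gamma$.

*Step 1: a space that does not depend on $u$.* Let $\mathcal F$ be the span of all products of an element of $\mathcal U$ with a monomial of degree at most $s$ in $t_0,\dots,t_q$. For every value of $u$, the space $\mathcal F$ contains $\pi(t)\varphi$ whenever $\varphi\in\mathcal U$ and $\pi$ is a polynomial of degree at most $s$. For large $q$,
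$$\dim\mathcal F\le q^{\gamma-1}(q+2)^s<\frac{q^N}{N!}\le\binom{q+N-1}{N}.$$
The right side is the dimension of the space of symmetric tensors of order $N$ on $\mathbb R^q$. So there is a symmetric tensor $\Psi$ of norm one, not depending on $u$, with
$$\langle\Psi,\nabla^N\varphi(0)\rangle=0\quad\text{for all }\varphi\in\mathcal F.\tag{3}$$

As a polynomial in $u-u_0$, the quantity $\langle\Psi,u^{\otimes N}\rangle$ has a top Hermite component with second moment $N!\ge1$. By Proposition 1, with probability at least $1-C\varepsilon^{1/N}$,
$$|\langle\Psi,u^{\otimes N}\rangle|\ge\varepsilon.\tag{4}$$
Assume (4). The rest of the proof is deterministic, so it applies to all $z,c,Q,R$ at once.

*Step 2: a Padé multiplier.* Let $(\eta_0,\eta_1)$ be $(1,0)$ or $(0,1)$. Consider a polynomial $\pi(T)=\sum_{i=1}^s\pi_iT^{s-i}$. The coefficients of $T^{s+1},\dots,T^{N}$ in $\pi(T)\sigma(z+T)$ and in $\pi(T)\sigma'(z+T)$ are exactly the $2\gamma$ entries of $H_{\gamma,s}(z)(\pi_1,\dots,\pi_s)^\top$.

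By admissibility, we can choose $\pi$ with coefficients bounded by $e^{C(1+z^2)}$ so that
$$\begin{aligned}\pi(T)\,\sigma(z+T)&=r_0(T)+\eta_0T^N+O(|T|^{N+1}),\\ \pi(T)\,\sigma'(z+T)&=r_1(T)+\eta_1T^N+O(|T|^{N+1}),\end{aligned}$$
where $r_0,r_1$ are polynomials of degree at most $s$.

*Step 3: comparing derivatives.* We have $t(\zeta)=\langle u,\zeta\rangle+O(\|\zeta\|^2)$. So as $\zeta\to0$,
$$\pi(t)\,g=\big[c\,r_0(t)+r_1(t)\,Q+\pi(t)\,R\big]+\big(\eta_0c+\eta_1Q(0)\big)\langle u,\zeta\rangle^N+O(\|\zeta\|^{N+1}).$$
The bracket belongs to $\mathcal F$. Take the $N$-th derivative at $0$ and pair it with $\Psi$. By (3),
$$\langle\Psi,\nabla^N(\pi(t)g)(0)\rangle=N!\,\big(\eta_0c+\eta_1Q(0)\big)\,\langle\Psi,u^{\otimes N}\rangle.$$
By the product rule, the left side has absolute value at most $e^{C(1+z^2)}(1+\|t\|_{0,N})^N\|g\|_{0,N}$. Divide using (4), and add the resulting bounds for the two choices of $(\eta_0,\eta_1)$. ∎

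## C Omitted Proofs for Section 4

We will use the standard leave-one-out bound. If each of the $n$ rows of a matrix $M$ is at distance at least $\delta>0$ from the span of the others, then $\sigma_n(M)\ge\delta/\sqrt n$. Indeed, any unit vector of coefficients has an entry of size at least $1/\sqrt n$.

### C.1 Passing from one layer to the next

**Proof of Lemma 6.** We use induction on $l$. Write $G^l=\nabla_xh^l(x)\in\mathbb R^{k_l\times d}$, so that $G^0=I$.

Let $l\ge1$. Take the top $q$ singular vectors of $G^{l-1}$, giving $G^{l-1}V=E\Sigma$, where $V$ and $E$ have $q$ orthonormal columns. The first $q$ rows of $G^lV$ form the square matrix
$$\mathrm{diag}\big(\sigma'(z^l_\mu(x))\big)_{\mu\le q}\cdot M\cdot\Sigma,$$
where $M$ consists of the first $q$ rows of $W^lE$. It suffices to bound the least singular value of each factor below by $K^{-C}$, with failure probability $K^{-B-1}$ for each. For $\Sigma$, this is the induction hypothesis.

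Given the lower layers, the rows of $M$ are independent Gaussians with covariance $\rho^2I$. Each row is within $\varepsilon$ of the span of the others with probability at most $\varepsilon/\rho$. A union bound and the leave-one-out bound handle $M$.

For the diagonal factor, Definition 1 with $\gamma=1$ shows that $\|\sigma'\|_{z,s+1}\ge K^{-C}$ whenever $|z|\le\sqrt{\log K}+3$. Split off part of the noise in the bias to write $z^l_\mu(x)=z+\tau\xi$. Here $\xi$ is a standard Gaussian independent of $z$, and $\tau=K^{-c}\le1/K$. If $\mathcal N_2(x)$ holds and $|\xi|\le K$, then $|z|\le\sqrt{\log K}+3$. Condition on $z$, apply Lemma 4 to $\sigma'$ in dimension one, and take a union bound over $\mu\le q$. ∎

**Proof of Lemma 7.** Let $w$ be the incoming weight vector of $\mu$, and condition on all other parameters. Write $h=h^{l-1}$ and $G=\nabla_xh(x)$. By Lemma 6 we may assume $\sigma_q(G)\ge K^{-C}$. As before, let $GV=E\Sigma$ be given by the top $q$ singular vectors.

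Decompose
$$w=w'+\rho Eu,\qquad E^\top w'=0.$$
The vector $u$ is Gaussian with covariance $I_q$ and is independent of $w'$. Condition on $w'$ as well.

Restrict all functions of the input to the affine slice
$$x(\zeta)=x+\rho^{-1}V\Sigma^{-1}\zeta,\qquad\zeta\in\mathbb R^q.$$
Define
$$t_0(\zeta)=\langle w',h(x(\zeta))-h(x)\rangle,\qquad (t_1,\dots,t_q)(\zeta)=\rho E^\top\big(h(x(\zeta))-h(x)\big).$$
These functions do not depend on $u$. The Jacobian of $h(x(\zeta))$ at $0$ is $E/\rho$, so $\nabla t_0(0)=0$ and $\nabla t_i(0)=e_i$. With $z=z^l_\mu(x)$ and $t=t_0+\sum_iu_it_i$, we have $z^l_\mu(x(\zeta))=z+t(\zeta)$.

Consider the coordinates of $h^{l-1}$ and the coordinates $h^l_\kappa$ with $\kappa\ne\mu$. Let $\mathcal U$ be the span of these functions, their first partial derivatives in $\theta$, and the constant $1$. All are evaluated at $\theta_0$ and restricted to the slice. None of them depends on $w$. Moreover,
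$$\dim\mathcal U\le1+2d^p(P+1)\le d^{4p}\le q^{8p^2}.$$

For every $\Delta$ and $\nu$,
$$\dot z^{l+1}_\nu=\dot W^{l+1}_{\nu\mu}\,\sigma(z+t)+W^{l+1}_{\nu\mu}\dot z^l_\mu\,\sigma'(z+t)+R,$$
where
$$\dot z^l_\mu=\langle\dot w,h\rangle+\langle w,\dot h\rangle+\dot b^l_\mu,\qquad R=\dot b^{l+1}_\nu+\sum_{\kappa\ne\mu}\big(\dot W^{l+1}_{\nu\kappa}h^l_\kappa+W^{l+1}_{\nu\kappa}\dot h^l_\kappa\big).$$
Both of these functions lie in $\mathcal U$.

Apply Lemma 5 with $\gamma=8p^2+1$ and $\varepsilon=K^{-N(B+1)}$. On $\mathcal N_2(x)$, the factor $e^{C(1+z^2)}$ is polynomial in $K$. The linear part of the slice has operator norm at most $K^C$. Hence Lemma 2 gives $\|t\|_{0,N}\le K^C$, and the restriction $g$ of $\dot z^{l+1}_\nu$ to the slice satisfies $\|g\|_{0,N}\le K^C\|\dot z^{l+1}_\nu\|_{x,N}$. The lemma follows. ∎

### C.2 Proof of Theorem 3

We prove the following claim by induction on $l=1,\dots,L+1$.

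**Claim.** *For every constant $B$ there are a constant $C$ and a deterministic set $\Gamma$ of at most $K^C$ points, all within distance $lr/(L+1)$ of $x$, with the following property. Outside an event of probability $K^{-B}$, the event $\mathcal N_1(x)$ implies*
$$\|\Delta^{\le l}\|\le K^C\max_{x'\in\Gamma}\|\dot z^l(x')\|\qquad\text{for all }\Delta.\tag{5}$$

For $l=1$ we have $\dot z^1(x')=\dot W^1x'+\dot b^1$. It suffices to take $x$ and the $d$ points $x+re_i/(L+1)$.

Suppose the claim holds for $l\le L$, and take its set $\Gamma$ for the exponent $B+1$. By (1), the event $\mathcal N_1(x)$ implies $\mathcal N_2(x')$ for all $x'\in\Gamma$. Apply Lemma 7 to every $x'\in\Gamma$ and every neuron $\mu$ in layer $l$. There are polynomially many such pairs, so we can make the total failure probability at most $K^{-B-1}$.

Each entry of $W^{l+1}$ has density at most $1/\rho\le K$. So outside another event of probability $K^{-B-1}$, all these entries have absolute value at least $K^{-C}$.

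Put
$$Y=\max_{x'\in\Gamma}\ \max_\nu\ \|\dot z^{l+1}_\nu\|_{x',N}.$$
Lemma 7 bounds $\|\dot W^{l+1}\|$, and $\|\dot z^l(x')\|$ for every $x'\in\Gamma$, by $K^CY$. Then (5) gives $\|\Delta^{\le l}\|\le K^CY$. For the biases, evaluate
$$\dot b^{l+1}=\dot z^{l+1}-\dot W^{l+1}h^l-W^{l+1}\dot h^l$$
at a point of $\Gamma$. By Lemma 2, $\|h^l\|\le K^C$ and $\|\dot h^l\|\le K^C\|\Delta^{\le l}\|$ there. Altogether, for some constant $C'$,
$$\|\Delta^{\le l+1}\|\le K^{C'}Y.\tag{6}$$

Next we replace derivatives by values. For $0<\tau\le r/(N(L+1))$, let
$$\Gamma'=\{x'+\tau\mathbf j:\ x'\in\Gamma,\ \mathbf j\in\mathbb Z_{\ge0}^d,\ \|\mathbf j\|_1\le N\}.$$
This set has polynomial size and lies within distance $(l+1)r/(L+1)$ of $x$.

An iterated forward difference quotient at $x'$, of order at most $N$ and step $\tau$, uses only points of $\Gamma'$. It equals an average of the corresponding partial derivative over points within distance $N\tau$ of $x'$. By Lemma 2, there is a constant $C''$, independent of $\tau$, such that
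$$Y\le K^{C''}\Big(\tau^{-N}\max_{x''\in\Gamma'}\|\dot z^{l+1}(x'')\|+\tau\|\Delta^{\le l+1}\|\Big).$$
Choose $\tau=K^{-c}$, with $c$ a constant large enough that $K^{C'+C''}\tau\le1/2$ and $\tau\le r/(N(L+1))$. Substitute into (6) and move the last term to the left. This proves the claim for $l+1$.

Now use the claim with $l=L+1$, where $\dot z^{L+1}=\dot f$. Let $C$ be its constant. For $x'$ within distance $r=K^{-2C_0}$ of $x$, Taylor's theorem and Lemma 2 give
$$|\dot f(x')|\le3\|\dot f\|_{x,D}+O_D\big(K^{C_0(D+2)}r^{D+1}\big)\|\Delta\|=3\|\dot f\|_{x,D}+O_D\big(K^{-C_0D}\big)\|\Delta\|.$$
The constant $C$ does not depend on $D$, so we may choose $D\ge C+1$. Substituting into (5) and moving the remainder to the left gives $\|\Delta\|\le6K^C\|\dot f\|_{x,D}$. ∎

### C.3 Proof of Theorem 4

If $n>m$, keep only the first $m$ rows of $J$. This cannot increase $\sigma_m$. So assume $n\le m$.

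Take $C,D$ from Theorem 3 with $B=3$. By Lemma 2, there is a constant $A\ge C$ such that $\|\nabla^{D+1}\dot f\|\le K^A$ for all unit $\Delta$, throughout the region of that lemma. Take $\tau=K^{-c}$ from Lemma 4 for these $D,A$ and $B=3$. Choose $c$ large enough that also $\tau^2\le v$ and $\tau K\le r$.

Split the input noise into independent parts:
$$\bar x_j=x'_j+\tau\xi_j,\qquad x'_j\sim N(x_j,(v-\tau^2)I),\qquad\xi_j\sim N(0,I).$$
By Gaussian tail bounds, outside an event of probability $K^{-2}$,
$$\|\theta_0\|_\infty\le2K,\qquad\|x'_j\|\le2K,\qquad\|\xi_j\|\le K\quad\text{for all }j.\tag{7}$$
If (7) holds and the network is not saturated, then (1) gives $\mathcal N_1(x'_j)$ for every $j$.

Let $\mathcal G_j$ be the event that $\|\theta_0\|_\infty\le2K$, that $\|x'_j\|\le2K$, and that $\|\dot f\|_{x'_j,D}\ge K^{-A}$ for all unit $\Delta$. The point $x'_j$ is independent of $\theta_0$. So by Theorem 3, outside a further event of probability $nK^{-3}$, condition (7) and the absence of saturation imply all the events $\mathcal G_j$.

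Fix $j$, and condition on everything except $\xi_j$. This determines $\mathcal G_j$, the matrix $U$, and the other $n-1$ rows of $J$. Since $m\ge n$, some unit vector $\omega\in\mathbb R^m$ is orthogonal to those rows. Put $\Delta=U\omega$. The distance from row $j$ to the span of the other rows is at least
$$|(J\omega)_j|=|\dot f(x'_j+\tau\xi_j)|.$$
On $\mathcal G_j$, Lemma 4 shows that this is at least $K^{-C}$, except with conditional probability $K^{-3}$.

The total failure probability is at most $K^{-2}+2nK^{-3}\le1/K$. The leave-one-out bound completes the proof. ∎

### C.4 Proofs of Theorem 5 and Corollary 6

**Proof of Theorem 5.** The good event in the proof of Theorem 4 has probability at least $1-3K^{-2}$ and includes $\|\theta_0\|_\infty\le2K$. Also, $\|\bar x_j\|\le3K$ for all $j\le n$, except with probability $K^{-2}$.

On these events, Lemma 2 gives the smoothness hypothesis of Lemma 3 with $\beta=K^{2C_0+1}$. Unless the network is saturated, Theorem 4 gives $\lambda=K^{-C}$. Both parts now follow from Lemma 3, with $C_1=2C_0+1$. The events do not depend on the labels. ∎

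**Proof of Corollary 6.** The doubled network computes the zero function at initialization, so centering has no effect on it.

Let $U$ select the $k_L(k_{L-1}+1)\ge n$ coordinates of $(W^L,b^L)$ in the original network. The columns of the resulting matrix $J$ also appear in the full Jacobian of the doubled network. Adding columns cannot decrease $\sigma_n$, so the bound of Theorem 4 holds for that Jacobian. Lemma 2 applies to the doubled network with $p+1$ in place of $p$. Lemma 3(a) then gives the result. ∎
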